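# On the convergence of the BFGS algorithm to points that are not stationary

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the BFGS algorithm be applied with step-lengths that satisfy the weak Wolfe conditions. For every $n\ge3$, we construct an infinitely differentiable function of $n$ variables, with bounded level sets, on which the iterates converge to a point where the gradient is nonzero. The initial matrix is the identity, and the line search is the usual one of doubling and bisection. We also prove a converse of Powell's convergence theorem for convex functions. Let $F$ be any $C^2$ function of $n\ge3$ variables with bounded level sets. Either $F$ is an increasing transformation of a uniformly convex function on every ball, and then convergence to the minimizer survives small perturbations, or there are perturbations of $F$, arbitrarily small in the $C^2$ norm, for which some choice of starting point, initial matrix and Wolfe step-lengths gives a nonstationary limit. Such limits are impossible for two variables, and under the strong Wolfe conditions.

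**Key-words:** BFGS algorithm, Convergence theory, Unconstrained optimization, Wolfe conditions.

## 1. Introduction

We study the minimization of an objective function $F(x)$, $x\in\mathcal R^n$, under the assumptions

$$\left.\begin{array}{l}\text{Every level set }\{x:F(x)\le c\}\text{ is bounded, and}\\ F\text{ has continuous second derivatives}\end{array}\right\}.\tag{1.1}$$

Writing $g_k=\nabla F(x_k)$, the BFGS algorithm is as follows.

**Step 0:** Choose $x_1$, a symmetric positive definite matrix $B_1$, and constants $0<c_1<c_2<1$. Put $k=1$.

**Step 1:** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2:** Find $\alpha_k>0$ such that $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$ satisfy the Wolfe conditions

$$F(x_{k+1})\le F(x_k)+c_1g_k^Ts_k\qquad\text{and}\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k.\tag{1.2}$$

**Step 3:** Put $y_k=g_{k+1}-g_k$, apply the formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\tag{1.3}$$

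and return to Step 1 with $k+1$ in place of $k$.

We call any sequence that can be generated in this way a *Wolfe sequence*. The *standard line search* for Step 2 tries $\alpha=1$ first. It doubles $\alpha$ while the first condition (1.2) holds and the second fails, and it uses bisection once the first has failed (see Lewis and Overton, 2013). The *strong* Wolfe conditions require in addition that $g_{k+1}^Ts_k\le c_2|g_k^Ts_k|$.

Powell (1976) proves that, if $F$ is also convex, then the function values of every Wolfe sequence tend to the least one. Without convexity, Powell (2000) proves that the gradients are not bounded away from zero if $n=2$ and each line search finds the first local minimum. His paper addresses the DFP formula, which gives the same iterates when line searches are exact (Dixon, 1972). Its starting point is a theorem of Powell (1972), that a convergent sequence of iterates has a stationary limit. Pu and Yu (1990) establish this property for exact line searches and any $n$.

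Failures for smooth nonconvex functions are presented by Powell (1984), Dai (2002, 2013), Mascarenhas (2004, 2014) and Diao (2026). Liu et al. (2026) show that the DFP formula with Wolfe steps can fail even in the convex case. In all of these examples the iterates have several limit points or are unbounded, and the objective function is specially designed. Two questions remain. Can a Wolfe sequence of the BFGS algorithm *converge* to a point that is not stationary, as Newton's method can (Mascarenhas, 2008)? And does the algorithm fail only for remote functions, so that the 1976 theorem might be extended to functions that are mildly nonconvex?

We answer both questions for $n\ge3$. Theorem 3.2 gives a smooth function for which the algorithm, with $B_1=I$ and the standard line search, converges to a nonstationary point. Theorem 4.3 shows that the convergence of all Wolfe sequences is stable under small $C^2$ perturbations of $F$ if and only if

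$$d^T\nabla^2F(x)\,d>0\quad\text{whenever}\quad d\ne0\ \text{ and }\ d^T\nabla F(x)=0.\tag{1.4}$$

This classical condition (see Avriel et al., 1988) says that, on each ball, $e^{\kappa F}$ is uniformly convex for large $\kappa$. Its sufficiency follows easily from Powell's method of proof, and the new assertion is its necessity. Thus any function with the properties (1.1) that has a nonconvex level set, or two stationary points, or a singular Hessian at its minimizer, is a limit of functions on which some Wolfe sequence has a nonstationary limit.

The construction is suggested by Powell (2000). He reduces the two variable problem to a line segment on which $F$ is constant and the normal derivative is a positive function $\gamma$, and he proves that exact line searches cannot remain near it. We find that, with one more variable and with Wolfe steps, an arbitrarily short segment of this kind can trap the iterates, provided only that $\gamma$ is linear and not constant. A short enough segment can be created by a small perturbation whenever condition (1.4) fails.

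The iterates are constructed in Section 2, and an objective function is fitted to them in Section 3. The converse theorem is proved in Section 4. Section 5 shows that a nonstationary limit requires both the third variable and the weak form of the Wolfe conditions.

## 2. Construction of the iterates

We employ the notation

$$\sigma_k=-g_k^Ts_k,\quad r_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k},\quad \rho_k=s_k^Ty_k=(1-r_k)\sigma_k,\quad\omega_k=g_k^TB_k^{-1}g_k,\quad z_k=\frac{d_k}{\omega_k}.$$

Thus $s_k=\sigma_kz_k$ and $\sigma_k=\alpha_k\omega_k$, the second Wolfe condition is $r_k\le c_2$, and formula (1.3) becomes

$$B_{k+1}=B_k-g_kg_k^T/\omega_k+y_ky_k^T/\rho_k.\tag{2.1}$$

When one iteration is considered, we drop the subscript $k$ and replace $k+1$ by $+$. The matrix $B-gg^T/\omega$ is positive semidefinite, and its null space is spanned by $z$. Therefore we can write

$$B=gg^T/\omega+pp^T+qq^T,\qquad (g,p,q)^{-T}=(-z,u,v),\tag{2.2}$$

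where $p$ and $u$ are vectors, and $q$ and $v$ are $n\times(n-2)$ matrices. We call this a *splitting* of $B$. Another splitting is obtained if $(p,q)$ and $(u,v)$ are multiplied on the right by the same orthogonal matrix. The number $D=[\det(g,p,q)]^2$ does not depend on the splitting. Since $g_+-rg$ is orthogonal to $z$, there is always a splitting in which it is a multiple of $p$.

**Lemma 2.1.** Let $s=\sigma z$ and $g_+=rg+\beta p\neq0$, where $\sigma>0$ and $r<1$, and put $\nu=\beta^2+r^2\rho$. Then $B_+$ has a splitting with $q_+=q$, $v_+=v$ and

$$p_+=\frac{r\rho\,p+\beta y}{\sqrt{\rho\nu}},\qquad u_+=\sqrt{\frac\rho\nu}\,(ru+\beta z),\qquad z_+=\frac{(\beta^2+r\rho)z-(1-r)\beta u}{\nu}.\tag{2.3}$$

Further, $\omega_+=\nu/(1-r)^2$ and $D_+=(\nu/\rho)D$.

**Proof.** The identity $y=(r-1)g+\beta p$ gives $(1-r)g_+=\beta p-ry$. Hence the pair $\big((1-r)g_+/\sqrt\nu,\;p_+\big)$ is an orthogonal transformation of the pair $(p,\,y/\sqrt\rho)$. It follows from equation (2.1) that

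$$B_+=(1-r)^2g_+g_+^T/\nu+p_+p_+^T+qq^T,$$

which provides the value of $\omega_+$. Direct multiplication shows that $(-z_+,u_+,v)$ is the inverse transpose of $(g_+,p_+,q)$. The matrix that expresses $(g_+,p_+)$ in terms of $(g,p)$ has determinant $\sqrt{\nu/\rho}$, which gives $D_+$. □

For the rest of this section $n=3$, and we choose the steps and gradients before there is an objective function. Let $\gamma,P,Q$ be the *third* components of $g,p,q$, and let $t,Z,U,V$ be the *first* components of $s,z,u,v$. The $(1,3)$ element of the identity $I=-zg^T+up^T+vq^T$ is the equation

$$\gamma Z=UP+VQ.\tag{2.4}$$

We want the gradient at $(\xi,0,0)$ to be $(0,0,\xi+\text{const})$. Therefore every iteration will obey

$$\gamma_+=\gamma+t,\qquad\text{that is,}\qquad \beta P=(1-r)\gamma+t,\tag{2.5}$$

where $t=\sigma Z=\alpha\omega Z$. We are free to choose the splitting, $\alpha$ and $r$, and then this equation defines $\beta$. We call the step *exact* if $r=0$. For an exact step with $P,\gamma,t>0$, Lemma 2.1 gives

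$$P_+=U_+=t/\sqrt\sigma,\qquad\omega_+=\gamma_+^2/P^2,\qquad D_+/D=\omega_+/\sigma.\tag{2.6}$$

The aim is to make $Z$ grow very rapidly although $t$ tends to zero. An exact step makes $U_+$ equal to $P_+$, but a step with large negative $r$ can make $U_+$ far larger than $P_+$. A rotation of the splitting then brings the large $U$ of one step and the large $P$ of another into the same product in equation (2.4). The next lemma combines these operations in a cycle of three iterations. It also controls $D$, which will keep the second components of the steps and gradients small.

We put $\tau_k=100^{-k}$. In the lemma, $a\asymp b$ means that $a/b$ lies between positive absolute constants, and the constants in $\mathcal O(\cdot)$ are absolute too.

**Lemma 2.2.** Let $k$ be sufficiently large, let $\tau=\tau_k$, and let $1\le\gamma_k\le1.05$. Suppose that, for some $\bar\sigma>0$ and $\bar t\in[\tau,500\tau]$, a splitting of $B_k$ satisfies

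$$P_k=U_k=\bar t/\sqrt{\bar\sigma},\qquad10^{-16}\le\tau^2\sqrt{\bar\sigma}\,V_k\le1,\qquad Z_k=\tau^{22}/\bar\sigma.\tag{2.7}$$

Then the iterations $j=k,k+1,k+2$ can be chosen to obey equation (2.5) and to have the following properties.

(i) $\alpha_j$ is an integer power of two, $r_j\le0$, and $\frac13\tau_j\le t_j\le5\tau_j$.

(ii) The conditions (2.7) hold at $k+3$, with $\tau_{k+3}$, $t_{k+2}$, $\sigma_{k+2}$ in place of $\tau$, $\bar t$, $\bar\sigma$.

(iii) $\sigma_{k+2}\asymp\tau^2\bar\sigma$ and $D_{k+3}\asymp\tau^2D_k$.

(iv) The numbers $1-r_j$, $\sigma_j/\bar\sigma$, $\omega_{j+1}/\bar\sigma$, $\bar\sigma Z_j$ and their reciprocals are $\mathcal O(\tau^{-22})$, and so is $\bar\sigma(P_j^2+Q_j^2+U_j^2+V_j^2)$.

**Proof.** *First iteration.* Equations (2.4) and (2.7) give $Q_k=\mathcal O(\tau^4/\sqrt{\bar\sigma})$. We replace $(p,q)$ by $(p-q,\,p+q)/\sqrt2$, which provides

$$P\asymp Q\asymp\tau/\sqrt{\bar\sigma},\qquad V\asymp\tau^{-2}/\sqrt{\bar\sigma}.\tag{2.8}$$

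We take an exact step, $\alpha_k$ being the power of two that gives $\tau\le t_k<2\tau$. Then $\sigma_k=t_k/Z_k\asymp\tau^{-21}\bar\sigma$. The numbers $Q$ and $V$ are unchanged, and equations (2.6) and (2.4) imply

$$P_{k+1}=U_{k+1}\asymp\frac{\tau^{23/2}}{\sqrt{\bar\sigma}},\qquad Z_{k+1}\asymp\frac1{\tau\bar\sigma},\qquad\omega_{k+1}\asymp\frac{\bar\sigma}{\tau^2},\qquad\frac{D_{k+1}}{D_k}\asymp\tau^{19}.\tag{2.9}$$

*Second iteration.* From now on in this proof, $\gamma,t,Z,r,\rho$ without subscripts belong to iteration $k+1$. Let $\alpha_{k+1}$ be the power of two that gives $\tau_{k+1}\le t<2\tau_{k+1}$, and let $r=1-\tau^{-6}$. Then

$$\sigma_{k+1}\asymp\tau^2\bar\sigma,\qquad \rho=\tau^{-6}t/Z\asymp\tau^{-4}\bar\sigma.$$

Let $w\in[\frac12t,2t]$ be a parameter that will be fixed later. We replace $(p,q)$ by $(p\cos\theta+q\sin\theta,\ q\cos\theta-p\sin\theta)$, where the small angle $\theta$ is chosen to give

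$$P=\sqrt{w/\rho}\asymp\tau^{5/2}/\sqrt{\bar\sigma}.$$

Expressions (2.8) and (2.9) show that $\theta$ exists, is continuous in $w$, and satisfies $\theta\asymp\tau^{3/2}$. After the rotation we have $Q\asymp\tau/\sqrt{\bar\sigma}$ and $U\asymp\tau^{-1/2}/\sqrt{\bar\sigma}$, so $UP=\mathcal O(\tau^3Z)$.

Equation (2.5) gives $\beta P=|r|\gamma\,(1+\mathcal O(\tau^6))$, and hence

$$\nu P^2=(\beta P)^2+r^2w=r^2\gamma^2(1+\mathcal O(\tau)).$$

Therefore Lemma 2.1 provides

$$\left.\begin{aligned}U_{k+2}&=\sqrt\rho\;\frac{rUP+\beta PZ}{\sqrt{\nu P^2}}=\sqrt\rho\,Z\,(1+\mathcal O(\tau))\\ P_{k+2}&=\frac{rw+\beta Pt}{\sqrt\rho\,\sqrt{\nu P^2}}=\frac{t-w/\gamma+\mathcal O(\tau^2)}{\sqrt\rho}\end{aligned}\right\}.\tag{2.10}$$

The product $VQ=\gamma Z-UP$ is unchanged by the step. Thus equation (2.4) and Lemma 2.1 also give

$$Z_{k+2}=Z\,(1+\mathcal O(\tau)),\qquad\omega_{k+2}=\frac{\gamma^2\rho}{w}(1+\mathcal O(\tau)),\qquad\frac{D_{k+2}}{D_{k+1}}=\frac{\nu P^2}{w}\asymp\tau^{-13}.\tag{2.11}$$

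*Third iteration.* Let $\alpha_{k+2}$ be the power of two that satisfies

$$\tau_{k+2}\le\alpha_{k+2}\,\gamma^2\rho Z/t<2\tau_{k+2}.$$

It does not depend on $w$. By expression (2.11), $t_{k+2}=\alpha_{k+2}\omega_{k+2}Z_{k+2}$ is in $[\frac13\tau_{k+2},5\tau_{k+2}]$ for every $w$, so $\sigma_{k+2}\asymp\tau^2\bar\sigma$.

We exchange $p$ with $q$ and take an exact step. The exchange makes $P\asymp\tau/\sqrt{\bar\sigma}$, so expression (2.6) gives $\omega_{k+3}\asymp\bar\sigma/\tau^2$ and $D_{k+3}/D_{k+2}\asymp\tau^{-4}$. The three factors of $D$ have a product of magnitude $\tau^{19-13-4}=\tau^2$. Statements (i), (iii) and (iv) now follow for every $w$.

The first of the conditions (2.7) holds at $k+3$ by expression (2.6). The exchange gives $V_{k+3}=U_{k+2}$, where $U_{k+2}$ has the value (2.10), so

$$\sqrt{\sigma_{k+2}}\;V_{k+3}=\tau^{-3}\sqrt{t\,t_{k+2}}\;(1+\mathcal O(\tau)).$$

The product of this number with $\tau_{k+3}^2$ is between $5\times10^{-16}$ and $4\times10^{-15}$, which gives the second condition. Finally, equations (2.4), (2.6), (2.10) and (2.11) imply

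$$\gamma_{k+3}Z_{k+3}=Z\,\big(t_{k+2}+t-w/\gamma+\mathcal O(\tau^2)\big).$$

Since $t_{k+2}\le t/20$, the product $\sigma_{k+2}Z_{k+3}$ is negative when $w=2t$. When $w=\frac12t$ it satisfies $\sigma_{k+2}Z_{k+3}\asymp\tau^2$, so it exceeds $\tau_{k+3}^{22}$. By continuity there is a value of $w$ that makes it equal to $\tau_{k+3}^{22}$, which is the third condition. □

We call a sequence *negligible* if it is $\mathcal O(e^{-\eta k^2})$ for some $\eta>0$. This property is preserved by multiplication by $e^{\mathcal O(k)}$ and by summation from $k$ to infinity. The coordinate vectors are denoted by $e_i$.

**Lemma 2.3.** There are infinite sequences $x_k$, $g_k$, $B_k$ in three variables, with $B_k$ positive definite, that satisfy $s_k=-\alpha_kB_k^{-1}g_k$ and formula (1.3), and that have the following properties. Each $r_k$ is nonpositive. Each $\alpha_k$ is an integer power of two, and $1/\alpha_k\le e^{\mathcal O(k)}$. The first components $\xi_k$ of $x_k$ increase to zero, their differences $t_k$ satisfy $t_{k+1}\le0.15\,t_k$ and $1/t_k\le e^{\mathcal O(k)}$, and

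$$x_k-\xi_ke_1\qquad\text{and}\qquad g_k-(1+\xi_k)e_3\qquad\text{are negligible.}\tag{2.12}$$

The numbers $\sigma_k$ are negligible too.

**Proof.** We begin at a large index $k_0$, with $\gamma=\bar\sigma=1$, with numbers $P,U,V,Z$ that satisfy (2.7), and with $Q$ defined by (2.4). Then $(\gamma,P,Q)$ is orthogonal to $(-Z,U,V)$. We let it be the third row of the matrix $(g,p,q)$. The second row is an independent vector that is also orthogonal to $(-Z,U,V)$, and the first row has scalar product one with $(-Z,U,V)$. The matrix $B=gg^T+pp^T+qq^T$ then has the required splitting. Lemma 2.2 can be applied repeatedly, because $\gamma_k$ increases to a limit $\gamma_\star\le1+6\tau_{k_0}$.

In this proof $a_k\lesssim b_k$ means $a_k\le e^{\mathcal O(k)}b_k$, and $a_k\approx b_k$ means that the relation holds both ways. Statements (iii) and (iv) imply

$$\sigma_k\approx D_k\approx\omega_k\approx1/Z_k\approx100^{-k^2/3}.\tag{2.13}$$

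In particular $\alpha_k=\sigma_k/\omega_k\approx1$, and $\sqrt{\sigma_k}$ is negligible.

We introduce the norms $\|x\|_k^2=x^TM_kx$, where

$$M_k=g_kg_k^T+\sigma_k(p_kp_k^T+q_kq_k^T),\qquad M_k^{-1}=z_kz_k^T+(u_ku_k^T+v_kv_k^T)/\sigma_k.$$

We have $g_{k+1}=r_kg_k+\beta_kp_k$, with $|r_k|\lesssim1$ and $\beta_k^2\le(1-r_k)^2\omega_{k+1}\lesssim\sigma_k$. Hence $|g_{k+1}^Tx|$ and $|y_k^Tx|$ are $\lesssim\|x\|_k$. It follows from equation (2.1) that $\|x\|_{k+1}\lesssim\|x\|_k$, uniformly in $x$.

Let $e_3,b_k,a_k$ be obtained from $e_3,e_2,e_1$ by Gram–Schmidt orthogonalization in the inner product of $M_k$, without normalization. Statement (iv) gives $\|e_3\|_k\approx1$ and $\|a_k\|_k^2=1/(M_k^{-1})_{11}\approx\sigma_k^2$. Because $\det M_k=\sigma_k^2D_k\approx\sigma_k^3$, we find $\|b_k\|_k^2\approx\sigma_k$.

Now $b_k-b_{k+1}$ is a multiple of $e_3$, and $\|b_k-b_{k+1}\|_{k+1}\lesssim\sqrt{\sigma_k}$. Therefore $b_k$ differs negligibly from a limit $b_\star$. Any vector $x$ whose first component is zero is a combination of $b_k$ and $e_3$, so its Euclidean norm satisfies $\|x\|\lesssim\|x\|_k/\sqrt{\sigma_k}$. We apply this remark to $a_k-a_{k+1}$ and to $s_k-t_ka_k$, noting the bounds

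$$\|a_k-a_{k+1}\|_{k+1}\lesssim\sigma_k,\qquad\|s_k-t_ka_k\|_k\le\|s_k\|_k=\sigma_k.$$

Thus $a_k$ differs negligibly from a limit $a_\star$, and $s_k-t_ka_\star$ is negligible. Further, $|g_k^Ta_k|\le\|a_k\|_k$, $|g_k^Tb_k|\le\|b_k\|_k$ and $g_k^Te_3=\gamma_k$. Hence the gradients are bounded, and $g_k^Ta_\star$ and $g_k^Tb_\star$ are negligible.

The algorithm is invariant under affine changes of variables. We move the origin to the limit of the points $x_k$, and we take $\gamma_\star a_\star$, $b_\star$ and $e_3/\gamma_\star$ as the new coordinate vectors. Equation (2.5) then gives $\xi_k=\gamma_k/\gamma_\star-1$, and the third component of the gradient is $\gamma_k/\gamma_\star$. This proves assertion (2.12). The bounds on $t_k$ follow from statement (i). □

For $n>3$ we append zero components to $x_k$ and $g_k$, and an identity block to $B_k$. All the statements of Lemma 2.3 remain true.

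## 3. The objective function

We fit a function to the data by adding small corrections with disjoint supports. This device is standard in such constructions (see Liu et al., 2026, for instance). We let $\xi$ denote the first component of $x$, and we write $\|E\|_{C^2}=\sup\,(|E|+\|\nabla E\|+\|\nabla^2E\|)$.

**Lemma 3.1.** Let $n\ge3$, and let $F_0$ be a quadratic function that satisfies

$$F_0(\xi e_1)=0,\qquad\nabla F_0(\xi e_1)=(1+\xi)e_3,\qquad\xi\in\mathcal R.\tag{3.1}$$

For every sufficiently large $m$ there is a $C^\infty$ function $E_m$ such that the points $x_k$, $k\ge m$, of Lemma 2.3 are a Wolfe sequence of $F_0+E_m$, for all $0<c_1<c_2<1$. The sequence converges to the origin, where the gradient is $e_3$, and its function values are negligible. The function $F_0+E_m$ is linear on the segment from $x_k$ to $x_k+\frac12s_k$, and $E_m$ vanishes for $\xi\ge0$. As $m\to\infty$, the support of $E_m$ shrinks to the origin and $\|E_m\|_{C^2}\to0$.

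**Proof.** We prescribe the negligible function values $F_k=\sum_{j\ge k}\sigma_j$, and we define

$$\phi_k(x)=F_k-F_0(x_k)+[g_k-\nabla F_0(x_k)]^T(x-x_k)-\frac{s_k^T\nabla^2F_0\,s_k}{2t_k^2}\,(\xi-\xi_k)^2.$$

Then $F_0+\phi_k$ has the value $F_k$ and the gradient $g_k$ at $x_k$, and it is linear on the line through $x_k$ and $x_{k+1}$. Conditions (2.12) and (3.1), which include $e_1^T\nabla^2F_0\,e_1=0$, show that the coefficients of $\phi_k$ are negligible.

Let $\chi$ be a $C^\infty$ function that is one for $\|x\|\le0.3$ and zero for $\|x\|\ge\frac13$. We put

$$E_m(x)=\sum_{k\ge m}\chi\!\left(\frac{x-x_k-\frac14s_k}{t_k}\right)\phi_k(x).$$

The $k$-th term is supported where $\xi_k-\frac1{12}t_k\le\xi\le\xi_k+\frac7{12}t_k$. These intervals are disjoint and contain only negative numbers. Since $\|s_k\|/t_k\to1$, the $k$-th cutoff is one near the first half of the $k$-th step. Each derivative of the $k$-th term is uniformly negligible, because $1/t_k\le e^{\mathcal O(k)}$. Thus $E_m$ is infinitely differentiable, and it has the stated support and size.

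The first Wolfe condition holds because $F_{k+1}=F_k+g_k^Ts_k$, and the second holds because $r_k\le0$. □

**Theorem 3.2.** For every $n\ge3$ there are a $C^\infty$ function $F$ with bounded level sets and a point $x_1$ that have the following property. For all $0<c_1<c_2<1$, the BFGS algorithm with $B_1=I$ and the standard line search generates an infinite sequence that converges to a point where $\nabla F$ is nonzero.

**Proof.** Let $F_0(x)=(1+\xi)\,e_3^Tx$. Let $\psi$ be a nondecreasing $C^\infty$ function that is zero for $\xi\le0$ and equal to $\exp(-|\log\xi|^{3/2})$ for small positive $\xi$. Let $\Psi$ be a nonnegative $C^\infty$ function that is zero for $\|x\|\le1$ and equal to $\|x\|^4$ for large $\|x\|$. For large $m$ we put

$$F(x)=F_0(x)+E_m(x)+\psi(\xi)+\Psi(x).$$

The level sets are bounded, and the last two terms vanish near all the steps. We show that the standard line search selects $\alpha_k$ for every $k\ge m$. Since $\alpha_k$ is an acceptable power of two, it is sufficient to consider the trials that precede it.

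If $\alpha_k>1$, then the trials $\alpha=1,2,\ldots,\frac12\alpha_k$ are on the first half of the step, where $F$ is linear. They satisfy the first Wolfe condition but not the second, so each of them is doubled.

If $\alpha_k<1$, then the trials $\alpha=1,\frac12,\ldots,2\alpha_k$ give points $x=x_k+\mu s_k$ with $2\le\mu\le e^{\mathcal O(k)}$. Because $|\xi_k|\le1.2\,t_k$, their first components exceed $\frac12t_k$. Therefore $E_m(x)=0$, while $F_0(x)$ is negligible. On the other hand, $\psi(\xi)\ge\psi(\frac12t_k)\ge\exp(-\mathcal O(k^{3/2}))$. Hence $F(x)>F(x_k)$ when $m$ is large, so each of these trials is halved.

Finally, we renumber the iterations from one, and we make the linear change of variables that turns the initial matrix into $I$. □

## 4. The converse theorem

The segment (3.1) is required only in an arbitrarily small neighbourhood of the origin. We show next that it can be created whenever condition (1.4) fails.

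**Lemma 4.1.** Let $n\ge3$, and let $F$ have the properties (1.1) but not (1.4). Then there is a ball $\mathcal B$ such that, for every $\delta>0$, the following holds. There is a compactly supported $E$ with $\|E\|_{C^2}\le\delta$ such that $F+E$ is quadratic near some point $x_\star\in\mathcal B$, and its gradient $g$ and Hessian $A$ at $x_\star$ satisfy

$$g\ne0,\qquad g^Ta=0,\qquad Aa=g,\tag{4.1}$$

for some vector $a$. If $F$ is $C^\infty$, then so is $E$.

**Proof.** Let (1.4) fail at $\hat x$ for the direction $d$. Let $\mathcal B$ be a closed ball with centre $\hat x$ on whose boundary $F>F(\hat x)+1$. We make three perturbations. Each of them is multiplied by a smooth cutoff function and can be arbitrarily small in the $C^2$ norm. We continue to call the perturbed function $F$.

Firstly, near $\hat x$ we add a small positive multiple of $b^T(x-\hat x)-[d^T(x-\hat x)]^2$, where $b\ne0$ is orthogonal to $d$. Then $\nabla F(\hat x)$ is nonzero and orthogonal to $d$, and $d^T\nabla^2F(\hat x)\,d<0$. At every nonstationary point $x$, we let $\lambda(x)$ be the least value of $f^T\nabla^2F(x)f$ over unit vectors $f$ that are orthogonal to $\nabla F(x)$. This function is continuous, and $\lambda(\hat x)<0$.

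Secondly, we add a function that is linear on $\mathcal B$. By Sard's theorem, applied to the $C^1$ map $\nabla F$, it can be chosen so that all the stationary points in $\mathcal B$ are nondegenerate, and hence finite in number. We make it small enough to preserve $\lambda(\hat x)<0$. The least value of $F$ on $\mathcal B$ occurs at an interior point, where the Hessian is positive definite, so $\lambda$ is positive nearby. The interior of $\mathcal B$ remains connected when finitely many points are removed. Therefore it contains a nonstationary point $x_\star$ with $\lambda(x_\star)=0$. The minimizing vector $f$ at this point satisfies $g^Tf=0$ and $Af=\mu g$ for some number $\mu$.

Thirdly, we replace $F$ near $x_\star$ by its quadratic Taylor polynomial $T$, by adding $\chi((x-x_\star)/\epsilon)\,[T(x)-F(x)]$. The continuity of $\nabla^2F$ makes the $C^2$ norm of this change tend to zero with $\epsilon$. If $\mu=0$, we also add a small multiple of $gf^T+fg^T$ to the Hessian of $T$, which makes $\mu$ nonzero. Then $a=f/\mu$ satisfies the conditions (4.1). □

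The next lemma is an application of the trace and determinant argument of Powell (1976).

**Lemma 4.2.** Let $F$ have the properties (1.1) and (1.4), and let $\mathcal X\subset\mathcal R^n$ be bounded. Then there exists $\delta>0$ such that, for every $C^2$ function $E$ with $\|E\|_{C^2}\le\delta$, every Wolfe sequence of $F+E$ that starts in $\mathcal X$ terminates at or converges to the global minimizer of $F+E$.

**Proof.** If $\delta\le1$, then all the iterates and global minimizers are in the interior of a fixed closed ball $\mathcal B$. There are positive constants $\kappa$ and $\mu$ such that the eigenvalues of $\nabla^2F+\kappa\,\nabla F\nabla F^T$ are at least $2\mu$ on $\mathcal B$. Otherwise, by letting $\kappa\to\infty$ and $\mu\to0$, we would find a limiting point and direction that violate (1.4). For small $\delta$ the same bound holds for $\tilde F=F+E$, with $\mu$ in place of $2\mu$. Thus $e^{\kappa\tilde F}$ is uniformly convex on $\mathcal B$.

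We let $C$ denote various positive constants. Uniform convexity and $\tilde F(x_{k+1})\le\tilde F(x_k)$ give $\|s_k\|^2\le C\sigma_k$. Since $\rho_k\ge(1-c_2)\sigma_k$, it follows that $\|y_k\|^2/\rho_k\le C$.

Suppose that the gradients are bounded away from zero. Then the trace of equation (2.1) shows that $\operatorname{tr}B_{K+1}$ and $\sum_{k\le K}1/\omega_k$ are at most $CK$, while the first Wolfe condition gives $\sum\sigma_k\le C$. Lemma 2.1 and $\det B=D/\omega$ imply $\det B_+=(\rho\,\omega/\sigma^2)\det B$. Therefore the inequality of arithmetic and geometric means provides

$$(CK)^n\ge\det B_{K+1}\ge\det B_1\prod_{k=1}^K\frac{(1-c_2)\,\omega_k}{\sigma_k}\ge\det B_1\,(K/C)^K,$$

which is false for large $K$. Hence the sequence terminates or has a stationary limit point. The only stationary point in $\mathcal B$ is the global minimizer, and the function values decrease, so the whole sequence converges to it. □

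**Theorem 4.3.** Let $n\ge3$, and let $F$ have the properties (1.1).

(a) If condition (1.4) holds, then, for every bounded set of starting points and every $E$ that is sufficiently small in the $C^2$ norm, all Wolfe sequences of $F+E$ terminate at or converge to its global minimizer.

(b) If condition (1.4) fails, then for every $\delta>0$ there is a compactly supported $E$, with $\|E\|_{C^2}\le\delta$, such that a Wolfe sequence of $F+E$ converges to a point that is not stationary. The sequence is admissible for all $0<c_1<c_2<1$, and its starting point is in a bounded set that does not depend on $\delta$. If $F$ is $C^\infty$, then so is $F+E$.

**Proof.** Statement (a) is Lemma 4.2. For statement (b) we apply Lemma 4.1 with $\frac12\delta$. We move the origin to $x_\star$, and we choose a basis such that $e_1=a$, $g^Te_3=1$, and $g^Te_i=0$ for $i\ne3$. The conditions (4.1) imply $a^TAa=0$. Hence, apart from an additive constant, the perturbed function agrees near the origin with a quadratic that has the properties (3.1). We add the function $E_m$ of Lemma 3.1, taking $m$ so large that its support is in this neighbourhood and its $C^2$ norm in the original variables is at most $\frac12\delta$. □

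## 5. Two variables, and the strong Wolfe conditions

Our construction uses three variables, and its ratios $r_k$ are not bounded below. The last theorem shows that both features are necessary. Its second case includes the strong Wolfe conditions, and is an analogue for inexact line searches of the result of Pu and Yu (1990).

**Theorem 5.1.** Let $F$ have continuous second derivatives, let $n\ge2$, and let a Wolfe sequence converge to $x_\star$. If $n=2$, or if the ratios $r_k$ are bounded below, then $\nabla F(x_\star)=0$.

**Proof.** We assume $\nabla F(x_\star)\ne0$, and we let $C$ denote various positive constants. The bounds $(1-c_2)\sigma_k\le\rho_k\le C\|s_k\|^2$ and the limit $s_k\to0$ imply

$$\|z_k\|=\|s_k\|/\sigma_k\to\infty.\tag{5.1}$$

We will contradict this limit by comparing the sums

$$T_K=\sum_{k=1}^K\|s_k\|\,\|z_k\|\qquad\text{and}\qquad W_K=\|z_1\|+\sum_{k=1}^K\|z_{k+1}-z_k\|.$$

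We have $\operatorname{tr}B_{K+1}\ge\|g_{K+1}\|^2/\omega_{K+1}$ and $\|y_k\|^2/\rho_k\le C\|s_k\|\|z_k\|$. Hence the trace of equation (2.1) gives

$$\sum_{k=1}^K1/\omega_{k+1}\le C(1+T_K).\tag{5.2}$$

There is a companion relation for the inverse matrices. Lemma 2.1 provides $\sqrt{\omega_+}\,(z_+-z)=(r\rho z-\beta u)/\sqrt\nu$, so this vector and $u_+$ are an orthogonal transformation of the pair $(\sqrt\rho\,z,\,u)$. Therefore the nonnegative numbers $\Lambda=\operatorname{tr}(uu^T+vv^T)$, which do not depend on the splitting, satisfy

$$\Lambda_++\omega_+\|z_+-z\|^2=\Lambda+(1-r)\,\|s\|\,\|z\|.\tag{5.3}$$

If the ratios $r_k$ are bounded below, we deduce $\sum_{k\le K}\omega_{k+1}\|z_{k+1}-z_k\|^2\le C(1+T_K)$. Then the bound (5.2) and the Cauchy–Schwarz inequality give

$$W_K\le C(1+T_K).\tag{5.4}$$

We show next that inequality (5.4) also holds when $n=2$. By deleting early iterations, we assume $\|y_k\|\le\|g_k\|$ for all $k$. We call an iteration *exceptional* if $r<-3$. For two variables, $z=Jp/\sqrt D$ and $u=Jg/\sqrt D$, where $J$ is one of the two rotations through a right angle. Thus $\Lambda=\|g\|^2/D$, and an exceptional iteration satisfies

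$$\Lambda_+/\Lambda=(\rho/\nu)\,\|g_+\|^2/\|g\|^2\le4/r^2<1.$$

Moreover, $\beta z-(1-r)u=Jy/\sqrt D$, while $\|\beta z\|=\|y+(1-r)g\|/\sqrt D\ge3\|y\|/\sqrt D$. Hence the last of the formulae (2.3) gives

$$\|z_+\|\le\big(|r|\rho+\tfrac13\beta^2\big)\,\|z\|/\nu\le\tfrac13\|z\|.$$

Because exceptional iterations do not increase $\Lambda$, the previous argument shows that the other iterations contribute at most $C(1+T_K)$ to $W_K$. An exceptional iteration contributes at most $2(\|z\|-\|z_+\|)$. The total of these decreases in $\|z\|$ cannot exceed $\|z_1\|$ plus the total increase in $\|z\|$ on the other iterations. Therefore inequality (5.4) is true in both cases.

Finally, $\|s_k\|\|z_k\|=z_k^T(x_{k+1}-x_k)$, so summation by parts provides

$$T_K-T_m\le3\,W_K\sup_{k>m}\|x_k-x_\star\|,\qquad K>m.$$

By inequality (5.4), we can fix $m$ so that the right hand side is at most $\frac12(1+T_K)$. Hence $T_K$ is bounded, and so is $W_K$, which contradicts the limit (5.1). □

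We conclude by noting the scope of the results. They concern exact arithmetic, and the matrices of Section 2 soon become extremely ill-conditioned. In Theorem 4.3(b) the initial matrix and the step-lengths are part of the construction, and the perturbation is small only in the $C^2$ norm. Therefore the theorem does not say that failure is likely. It says that, for $n\ge3$, a hypothesis on $F$ that is stable under small $C^2$ perturbations cannot guarantee the convergence of all Wolfe sequences, unless it implies condition (1.4). We do not know which functions have this stability when $n=2$, or when the strong Wolfe conditions are imposed. Theorem 5.1 shows that in those cases the iterates of any failure must have more than one limit point.
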